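\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Learning Read-Once Functions\\from Their Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof that a read-once function with $n$ essential variables can be learned
with $n^2-n+1$ subcube parity queries. It rests on one identity for the Boolean derivative.
The same identity leads to complete proofs of Voronenko's bounds for functions that may have
unessential variables.
\end{abstract}

To learn a Boolean function is to identify it within a known class by queries, each chosen
after the earlier answers have been seen. In the theory of tests, which goes back to
\cite{CY}, such a strategy is called a {\it conditional diagnostic test}. Its {\it length} is
the number of queries in the worst case.

A function is {\it read-once} if it is a constant or has a formula in the basis
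$B_0=\{\land,\lor,\neg\}$ with no repeated variable. Monotone read-once functions can be
learned from their values at $O(n^2)$ points \cite{AHK}. Once negations are admitted, all
$2^n$ points are needed, since the zero function must be told apart from every function with a
single one.

A.\,A.~Voronenko \cite{V} therefore allowed a query to address a whole {\it subcube}. We write
a subcube as a word in $\{0,1,*\}^n$, with stars marking its {\it free} variables. Two of his
types of queries concern us:
\begin{trivlist}
\item $\sum$ --- the answer is the number of ones of the function on the subcube;
\item $\oplus$ --- the answer is this number modulo $2$.
\end{trivlist}
A subcube is {\it odd} for a function if this number is odd. In the problem $Diag$ the unknown
function is any read-once function of $x_1,\dots,x_n$, where $n\ge1$. In the problem $Ess$ it
is promised that all $n$ variables are essential. The least length of a test for a problem $P$
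with queries of type $T$ is denoted by $L_T[P,B_0](n)$. We prove the three theorems of
\cite{V}, with explicit bounds in place of $O(n^2)$, $O(n\cdot1.5^n)$ and $O(n^2)$. The first
is the main one, and the other two upper bounds are reduced to it.

\medskip
{\bf Theorem 1.} $$L_{\oplus}[Ess,B_0](n)\le n^2-n+1.$$

{\bf Theorem 2.}
$$1.5^n\le L_{\oplus}[Diag,B_0](n)\le\lceil 12n\cdot1.5^n\rceil+n^2-n+1.$$

{\bf Theorem 3.} $$L_{\sum}[Diag,B_0](n)\le n^2+2.$$

The proof of Theorem 1 in \cite{V} first searches for constants whose successive substitution
keeps the remaining variables essential. It then puts the variables back one by one. Each must
be inserted somewhere inside a known tree, possibly splitting a gate; this requires a separate
criterion, and the search through the tree is only outlined. The bound $n^2-n+1$ is due to
Voronenko and Chistikov \cite{VC} (see \cite[Theorem~III]{CV}), and Chistikov \cite{C} obtained
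a quadratic bound for the related relevance queries. We rely on the stated results of these two
later papers and have not been able to compare their proofs with ours.

We also add one variable at a time, but we remove a variable by differentiating instead of
substituting a constant. For a parity query this just means leaving it free. No constants have
to be found, and nothing is inserted inside a known subformula: each step only sorts the
factors of a known product.

The normal form below is the usual alternating tree (see \cite{HK}), written with $\land$ and
$\neg$, and formula (2) reads a path in it as a decision list \cite{R}. That derivatives of
read-once formulas are read-once is familiar from arithmetic complexity \cite{SV}; see also
\cite[Fact~3]{MT}. The lower bound in Theorem 2, the use of a cover for its upper bound, and
the comparison of facets in Theorem 3 are Voronenko's. Our contribution is the sorting argument
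for Theorem 1 and the Claim below, which repairs a gap in the original proof of Theorem 2. No
outside result is used in the proofs.

\medskip
Put $x^1=x$, $x^0=\overline x$ and $\partial f/\partial x=f|_{x=0}\oplus f|_{x=1}$. A
{\it block} is either a literal or the negation of a product (conjunction) of at least two
blocks; in the second case it is {\it compound}. The factors of a product are always blocks
with pairwise disjoint sets of variables, and the empty product is $1$. By De Morgan's laws and
cancellation of double negations, every read-once function other than $0$ is a product of
blocks. By induction, every block takes both values. Hence the factors of a product can be
given any prescribed values simultaneously.

\medskip
{\bf Lemma.} {\it A product of blocks $f$ in which $x$ occurs has the form
\begin{equation}
f=P_0\cdot\neg\bigl(P_1\cdot\neg(P_2\cdots\neg(P_d\cdot x^\sigma)\cdots)\bigr),
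\end{equation}
where $d\ge0$, each $P_j$ is a product of blocks, and $P_1,\dots,P_d$ are nonempty. Say that
the factors of $P_j$ have level $j$. Then at every point, modulo~$2$,
\begin{equation}
f=\begin{cases}
j&\text{if $j$ is the least level of a vanishing factor,}\\
x^\sigma+d&\text{if no factor vanishes.}
\end{cases}
\end{equation}
Consequently,
\begin{equation}
\partial f/\partial x=P_0P_1\cdots P_d .
\end{equation}}

{\bf Proof.} Take the factor of $f$ containing $x$, and let $P_0$ be the product of the others.
If this factor is compound, repeat the step for the product under its negation. This gives (1).
Evaluating (1) from the outside gives (2). By (2), the value of $f$ changes with $x$ exactly
where no factor vanishes, which is (3).\hfill$\Box$

\medskip
{\bf Example 1.} The function $\bigl((x_1\lor x_4)\land x_2\bigr)\lor x_3$ equals
$\neg(\overline x_3\cdot\neg(x_2\cdot\neg(\overline x_1\cdot\overline x_4)))$. Its derivative
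in $x_4$ is $\overline x_3\,x_2\,\overline x_1$, and these factors have levels $1,2,3$.

\medskip
The next statement is needed only for Theorem 2. Let $N_n(f)$ be the number of odd subcubes of
$f(x_1,\dots,x_n)$. Conjunctions of literals are understood to include the empty one, so there
are $3^n$ of them.

\medskip
{\bf Claim.} {\it {\rm(a)} Every conjunction of literals has exactly $2^n$ odd subcubes, and
every subcube is odd for exactly $2^n$ conjunctions of literals.

{\rm(b)} If a product of blocks $f$ in some of the variables $x_1,\dots,x_n$ contains $m$
compound blocks, counted at all depths, then $N_n(f)\ge2^n(1+m/6)$.}

\medskip
{\bf Proof.} (a) A conjunction has $1$, $x_i$ or $\overline x_i$ in position $i$. Its parity on
a subcube is the product, over all positions, of the corresponding entries of the table
$$
\begin{array}{c|ccc}
 &0&1&*\\\hline
1&1&1&0\\
x_i&0&1&1\\
\overline x_i&1&0&1
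\end{array}
$$
Each row and each column has two ones.

(b) We use induction on $n$. The case $m=0$, which includes $n=0$, is (a). Otherwise take an
innermost compound block $\neg(x^\sigma R)$, where $R$ is a nonempty product of literals. The
substitution $x=\sigma$ turns it into $\neg R$, which is again a block, possibly a literal. The
substitution $x=\overline\sigma$ deletes it from the product containing it. If that product
stands under a negation and only one factor $h$ remains, we rewrite $\neg h$ as a literal or a
product of blocks. At most three compound blocks are lost: the chosen one, its parent, and $h$.

Thus both subfunctions are products with at least $m-3$ compound blocks. By (3), the derivative
is also a product of blocks. Classifying subcubes by their symbol in the position of $x$, we get
\begin{align*}
N_n(f)&=N_{n-1}(f|_{x=0})+N_{n-1}(f|_{x=1})+N_{n-1}(\partial f/\partial x)\\
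&\ge2^{n-1}\Bigl(2\Bigl(1+\frac{m-3}6\Bigr)+1\Bigr)=2^n\Bigl(1+\frac m6\Bigr).\tag*{$\Box$}
\end{align*}

{\bf Proof of Theorem 1.} Put $f_n=f$ and $f_{k-1}=\partial f_k/\partial x_k$. The value
$f_k(a_1,\dots,a_k)$ is the parity of $f$ on the subcube $a_1\dots a_k{*}\dots{*}$, so it costs
one query. Fix a representation of $f$ as a product of blocks. By (3), each $f_k$ inherits such
a representation, in which exactly $x_1,\dots,x_k$ occur. In particular, $f_0$ is the empty
product. We recover these products for $k=1,\dots,n$ in turn.

Suppose the factors of $f_{k-1}$ are known. They are the factors of $P_0,\dots,P_d$ in the form
(1) of $f_k$ with $x=x_k$, so only their levels and $\sigma$ remain to be found. For a set $S$
of these factors, let $v(S)$ be the value of $f_k$ at a point where $x_k=1$ and exactly the
factors in $S$ vanish. We ask for the following values and read the answers by (2):
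\begin{enumerate}
\item $v(\{g\})$ for every factor $g$, which tells whether its level is even or odd;
\item $v(\{g,h\})$ for every $g$ of even level and $h$ of odd level, which tells which of the
two levels is lower;
\item $v(\varnothing)$, which is $\sigma+d$ modulo $2$.
\end{enumerate}
Since $P_1,\dots,P_d$ are nonempty, the answers determine the levels. Indeed, $P_0$ consists of
the even factors lower than all odd ones, $P_1$ consists of the odd factors lower than all
remaining even ones, and so on until no factors remain. This gives $d$, and then $\sigma$.

Step $k$ makes at most $k$ queries of kinds 1 and 3. It creates one new factor $g_k$, the one
containing $x_k$, which absorbs all factors of positive level and hence all odd ones. So every
query of kind 2 compares two of $g_1,\dots,g_{n-1}$, and no pair is compared at two different
steps. The total is at most
\begin{equation*}
\binom{n+1}2+\binom{n-1}2=n^2-n+1.\tag*{$\Box$}
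\end{equation*}

{\bf Proof of Theorem 2.}

Lower bound. Run a test on the zero function. If it makes fewer than $1.5^n$ queries, then by
part (a) of the Claim one of the $3^n$ conjunctions is even on all the queried subcubes. The
test cannot tell this conjunction from zero.

Upper bound. Consider pairs $(i,g)$, where $g$ is a product of blocks in variables other than
$x_i$. A subcube {\it covers} the pair if it has a star in position $i$ and deleting that
position leaves an odd subcube for $g$. Choose $t=\lceil12n\cdot1.5^n\rceil$ of the $3^n$
subcubes uniformly and independently. If $g$ has $m$ compound blocks, then by part (b) of the
Claim the pair stays uncovered with probability at most
$$
\exp\bigl(-t\cdot2^{n-1}(1+m/6)/3^n\bigr)\le e^{-6n-nm}.
$$
There are at most $3^n2^{nm}$ such products $g$, because a product is determined by its
literals and by the sets of variables of its compound blocks. Hence some pair stays uncovered
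with probability at most
$$
n\sum_{m\ge0}3^n2^{nm}e^{-6n-nm}\le\frac{n\,(3/e^6)^n}{1-2/e}<1 .
$$
Fix a choice that covers all pairs, and query these $t$ subcubes.

If $x_i$ is essential for $f$, then $\partial f/\partial x_i$ is a product of blocks by (3),
and a subcube covering $(i,\partial f/\partial x_i)$ is odd for $f$. If $x_i$ is unessential,
every subcube in which it is free is even. So the essential variables are exactly those free in
some queried subcube with answer $1$. Set the others to $0$ and apply Theorem 1. If no variable
is essential, ask for one value instead.\hfill$\Box$

\medskip
The argument in \cite{V} covers only the conjunctions of literals. The following example shows
that this is not enough.

\medskip
{\bf Example 2.} Let $n=2$ and take the subcubes $00$, $1{*}$, ${*}1$. They differ pairwise in
both positions, so by the table in the proof of the Claim every conjunction of literals is odd
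on at least one of them. Yet $x_1\lor x_2$ is even on all three, as is the zero function.

\medskip
{\bf Proof of Theorem 3.} Ask for the number of ones on the whole cube and on each facet
$x_i=0$. These $n+1$ queries give the numbers on all facets. If $x_i$ is unessential, the
facets $x_i=0$ and $x_i=1$ have equally many ones. If it is essential, then by (2) the function
$f$ equals one fixed literal of $x_i$ on the nonempty set where $\partial f/\partial x_i=1$.
Elsewhere it does not change with $x_i$, so the two numbers differ. The essential variables are
now known. We finish as in Theorem 2 with at most $n^2-n+1$ further queries, reducing the
answers modulo $2$.\hfill$\Box$

\medskip
{\bf Summary and open problems.}

The table lists the upper bounds and what each proof uses.

\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
Query&Problem&Upper bound&Ingredients\\\hline
$\oplus$&$Ess$&$n^2-n+1$&Lemma, sorting of factors\\\hline
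$\oplus$&$Diag$&$O(n\cdot1.5^n)$&Theorem 1, Lemma, Claim\\\hline
$\sum$&$Diag$&$n^2+2$&Theorem 1, Lemma\\\hline
\end{tabular}
\end{center}

Our arguments leave two questions open.
\begin{enumerate}
\item What is the order of $L_\oplus[Ess,B_0](n)$? Counting the functions gives only
$\Omega(n\log n)$ (cf.\ \cite{C}).
\item Is $L_\oplus[Diag,B_0](n)=O(1.5^n)$? Kuang and Wang \cite{KW} determine the least size of
a cover for conjunctions to within a factor of two, but by Example 2 such a cover need not
detect all read-once functions.
\end{enumerate}

\end{document}
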